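# Optimal Message-Passing and Exact Detectability for Two Communities in Hypergraphs with Pairwise Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypergraph stochastic block model of Ruggeri, Lonardi and De Bacco, the probability of a hyperedge is a sum of pairwise affinities. This makes Message-Passing (MP) tractable for hyperedges of any size, but its accuracy has only been studied heuristically. We study the sparse model with two equiprobable communities, known affinities $c_{\rm in},c_{\rm out}>0$, and any bounded profile of hyperedge sizes, including sizes that grow with the number of nodes. When $c_{\rm out}\le\frac53c_{\rm in}$, which includes every assortative model, we prove that density evolution has at most one informative fixed point. It follows that MP with a spectral initialization comes arbitrarily close to the Bayes-optimal accuracy in polynomial time, at every signal strength. For all positive affinities, we prove that the Kesten–Stigum bound is the exact detectability threshold. For mixed sizes this corrects the bound originally proposed for the model. The Kesten–Stigum bound is also exact when assortative affinities are multiplied instead of added, for hyperedges of bounded size.

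## 1. Introduction

A theory of community detection has to say when communities can be found and how accurately. For sparse graphs with two symmetric communities, the cavity method predicted both answers [2], and both are now theorems. Detection is possible exactly above the Kesten–Stigum (KS) bound [3–5]. Above it, suitably initialized MP is Bayes-optimal. Mossel, Neeman and Sly proved this for strong signals [6], and Yu and Polyanskiy proved it for all signals [7].

Less is known for hypergraphs. For mixed hyperedge sizes, a KS bound was conjectured by Chodrow *et al.* [8] and studied through MP by Li *et al.* [10]. Fernandez, Stephan and Zhu [9] proved that a spectral method achieves it. Matching impossibility results concern uniform hypergraphs, mainly those in which a hyperedge is affected only by whether all its nodes agree. There the KS bound is exact for sizes three and four [11, 13], but it can fail from size five on [12]. The picture for graphs therefore does not extend to all hypergraph models. We are not aware of a published proof that MP attains the optimal accuracy on a sparse hypergraph model.

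Ruggeri, Lonardi and De Bacco [1] introduced a model, HySBM, in which the affinities of all pairs in a hyperedge are added. They derived MP updates whose cost is linear in the hyperedge size, and they proposed a detectability bound from a stability argument. This leaves open whether that bound is the true threshold and whether another algorithm could be more accurate.

In this work, we answer these questions for two symmetric communities. We prove that MP with a spectral initialization is asymptotically optimal for all assortative models and for disassortative ones with $c_{\rm out}\le\frac53c_{\rm in}$ (Theorems 1 and 2). We determine the exact threshold for all positive affinities (Theorem 3). These results allow hyperedge sizes up to the number of nodes, where the hypergraph is no longer locally tree-like. We also obtain the exact threshold for hyperedges of bounded size whose interaction is a ferromagnetic Ising model (Theorem 4).

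The assortative proof follows the scaling strategy of [7], which builds on the stringy tree lemma of Evans *et al.* [14]. Our new ingredient is one inequality that treats nodes and additive hyperedges of all sizes together. That inequality reverses for disassortative hyperedges. There we use contraction of a potential, in the spirit of [16, 17], and show that the gain at the nodes outweighs the loss at the hyperedges.

## 2. The hypergraph stochastic block model

Each of $N$ nodes has an independent uniform label $\sigma_i\in\{\pm1\}$. The rescaled affinity of two nodes is $c_{\rm in}>0$ if their labels agree and $c_{\rm out}>0$ otherwise. Put

$$c=\frac{c_{\rm in}+c_{\rm out}}2,\qquad \lambda=\frac{c_{\rm in}-c_{\rm out}}{c_{\rm in}+c_{\rm out}},\qquad \epsilon_d=\frac{\lambda}{\binom d2}.$$

A *size profile* is a fixed bounded sequence $w_d\ge0$, $d\ge2$. We take the normalization of [1] to be $\kappa_d=\binom d2\binom{N-2}{d-2}/w_d$. Given $\sigma$, each set $e$ of size $2\le d\le D$ then belongs to the hypergraph $H$ independently with probability

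$$p_e=\frac{c\,w_d}{N\binom{N-2}{d-2}}\,\psi_d(\sigma_e),\qquad \psi_d(\sigma_e)=1+\epsilon_d\sum_{i<j\in e}\sigma_i\sigma_j. \tag{1}$$

The maximum size $D\le N$ may be fixed, in which case we set $w_d=0$ for $d>D$, or it may tend to infinity. The experiments of [1] use $w_d=1$ for $d\le D$. Note that $1-|\lambda|\le\psi_d\le1+|\lambda|$.

A node lies in asymptotically $\alpha_d=cw_d/(d-1)$ hyperedges of size $d$ on average. The KS parameter of [8, 9] is

$$s=\sum_d\alpha_d(d-1)\epsilon_d^2=c\lambda^2\sum_d w_d\binom d2^{-2}. \tag{2}$$

We write $s_{>L}=O(L^{-3})$ for the part of this sum with $d>L$.

The overlap of an estimator $\hat\sigma\in\{\pm1\}^N$ is $\mathrm{ov}(\hat\sigma)=|N^{-1}\sum_i\hat\sigma_i\sigma_i|$. Algorithms may be randomized and know $c$, $\lambda$ and $w$.

## 3. Inference

### 3.1. Message-Passing

We represent each message by its mean. For $e\ni i$ of size $d$, let $S$ be the sum of the incoming messages $m_{j\to e}$, $j\in e\setminus i$, and let $P$ be the sum of their pairwise products. The updates of [1] become

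$$u_{e\to i}=\frac{\epsilon_dS}{1+\epsilon_dP},\qquad m_{i\to e}=\bigoplus_{f\ni i,\ f\ne e}u_{f\to i},\qquad x\oplus y=\frac{x+y}{1+xy}. \tag{3}$$

The marginal of node $i$ combines all of its incoming messages. We omit the external field of [1], which is the same for both communities when the marginals are balanced.

### 3.2. Density evolution

A symmetric probability law $\mu$ on $[-1,1]$ describes an observation of a uniform label. Given $\sigma$, we see $m$ drawn from $(1+\sigma m)\mu(dm)$, so that $\mathbb E[\sigma\mid m]=m$. The law $\delta_0$ carries no information, and $\iota=\frac12(\delta_1+\delta_{-1})$ reveals the label. We write $q(\mu)=\int m^2d\mu$.

For independent $m_j\sim\mu_j$, $j\le k$, put $S=\sum_jm_j$ and $P=\sum_{j<l}m_jm_l$. Define a law $\mathcal E_\epsilon(\mu_1,\dots,\mu_k)$ by

$$\int f\,d\mathcal E_\epsilon=\mathbb E\big[A\,f(B/A)\big],\qquad A=1+\epsilon P,\quad B=\epsilon S, \tag{4}$$

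where terms with $A=0$ vanish. A hyperedge of size $d$ corresponds to $k=d-1$ and $\epsilon=\epsilon_d$. Combining two independent observations of one node corresponds to $k=2$ and $\epsilon=1$, and we denote this operation by $\mu_1*\mu_2$.

For a finite symmetric measure $\nu$, let $\mathrm{Poi}(\nu)=e^{-|\nu|}\sum_{j\ge0}\nu^{*j}/j!$. Density evolution is the map

$$\Phi=\lim_{L\to\infty}\Phi_L,\qquad \Phi_L(\mu)=\mathrm{Poi}\Big(\sum_{d\le L}\alpha_d\,\mathcal E_{\epsilon_d}(\mu,\dots,\mu)\Big).$$

Thus $\Phi_L^r(\mu)$ is the law of the posterior mean at the root of a Poisson hypertree whose labels at depth $r$ are observed through $\mu$. Appendix A shows that $\Phi$ is well defined and that $\mu_*=\lim_r\Phi^r(\iota)$ exists and is a fixed point. We put $q_*=q(\mu_*)$.

**Theorem 1.** *Assume one of the following:*

*(a) $-\frac14\le\lambda<1$, that is, $c_{\rm out}\le\frac53c_{\rm in}$;*

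*(b) $-1<\lambda<0$ and $w_d=0$ for all $d$ below a constant $d_{\min}(\lambda)$.*

*Then $\Phi^r(\mu)\to\mu_*$ weakly for every symmetric law $\mu\ne\delta_0$. In particular, $\Phi$ has at most one fixed point other than $\delta_0$.*

Arbitrarily weak information on a distant boundary is therefore as useful as the exact labels. The proof is in Appendix B.

### 3.3. Optimality of Message-Passing

**Theorem 2.** *For all $|\lambda|<1$, every estimator satisfies*

$$\limsup_N\mathbb E\,\mathrm{ov}(\hat\sigma)\le\int|m|\,d\mu_*.$$

*Under (a) or (b), for every $\beta>0$ there is a polynomial-time algorithm whose output $\hat m\in[-1,1]^N$ satisfies*

$$\liminf_N\mathbb E\,\mathrm{ov}(\operatorname{sgn}\hat m)\ge\int|m|\,d\mu_*-\beta,$$

$$\limsup_N\frac1{N^2}\sum_{i,j}\mathbb E\big(\mathbb E[\sigma_i\sigma_j\mid H]-\hat m_i\hat m_j\big)^2\le\beta.$$

*For $s>1$, the algorithm runs a bounded number of updates (3) from a spectral initialization.*

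Ties in the sign are broken at random. The second bound says that MP computes the true posterior probability that two nodes share a community. The algorithm and the proof are in Appendix C.

## 4. Phase transition

### 4.1. Detectability bounds

**Theorem 3.** *Let $|\lambda|<1$ and let $w$ be any size profile. If $s\le1$, then $\mu_*=\delta_0$ and $\mathbb E\,\mathrm{ov}(\hat\sigma)\to0$ for every estimator. If $s>1$, a polynomial-time algorithm has overlap bounded away from zero with high probability, and*

$$\frac{s-1}{s+1/3}\le q_*\le\sqrt{21(s-1)}.$$

In particular, the transition is continuous. The algorithmic half rests on [9]. The impossibility half is the new part.

### 4.2. The impact of higher-order interactions

The criterion proposed in [1] is $d_0(F-1)\exp(2\,\mathbb E\log|\epsilon_{|f|}|)>1$. Here $d_0$ is the mean degree, $F$ is the mean hyperedge size and $f$ is a random hyperedge. It agrees with $s>1$ on uniform hypergraphs. For mixed sizes it uses a geometric mean of the couplings, whereas the true threshold uses a sum of their squares.

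The difference is qualitative. Take $w_d=1$ for $d\le D$. Both $d_0$ and $F$ grow like $\log D$, while $\mathbb E\log\binom{|f|}2$ stays bounded. The criterion of [1] therefore predicts a critical value of $c\lambda^2$ of order $(\log D)^{-2}$. By Theorem 3, the critical value is

$$\Big(\sum_{d=2}^D\binom d2^{-2}\Big)^{-1}\ \downarrow\ \frac1{4\pi^2/3-12}=0.862\ldots$$

With this normalization, all higher orders together lower the threshold by less than 14%.

### 4.3. Products of affinities

One may also multiply the affinities within a hyperedge. For $c_{\rm in}>c_{\rm out}$ this gives a ferromagnetic Ising interaction, which the next result covers.

**Theorem 4.** *Fix finitely many sizes $d$, rates $\alpha_d>0$, and positive permutation-invariant functions $\psi_d$ on $\{\pm1\}^d$. Include each $d$-set independently with probability $\alpha_d\psi_d(\sigma_e)/\binom N{d-1}$. Suppose that $2^{-d}\psi_d$ is a marginal of a finite Ising model with nonnegative pair couplings and no field, and let $\epsilon_d$ be its pair correlation. Then a positive limiting expected overlap is achievable if and only if $\sum_d\alpha_d(d-1)\epsilon_d^2>1$. In that case it is achievable in polynomial time.*

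The proof, in Appendix D, uses a correlation inequality of Ding, Song and Sun [18].

## 5. Conclusion

For two symmetric communities, HySBM has no gap between possible and efficient detection. Under (a) or (b) it has no gap in accuracy either. This contrasts with the models of [12], in which detection below the KS bound becomes possible at size five.

We have not proved optimal accuracy for $\lambda<-\frac14$ when small hyperedges are present, nor for the models of Theorem 4. Our analysis also does not cover random initialization, unknown parameters, or more than two communities.

## Appendix A. Density evolution

### A.1. Two orders

Write $\mu\le_{\rm cx}\mu'$ for the convex order. Define

$$I_\mu(a)=\int\frac{m^2}{1+am}\,d\mu=\int\frac{m^2}{1-a^2m^2}\,d\mu,\qquad 0\le a<1,$$

and write $\mu\preceq\mu'$ if $I_\mu\le I_{\mu'}$. This is the less-noisy order in its $\chi^2$ form [15], and it is implied by $\le_{\rm cx}$. The values of $I_\mu$ near $a=0$ determine the moments of $\mu$, hence $\mu$ itself.

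**Lemma 1.** *The node and hyperedge operations are increasing in each input for both orders. For a hyperedge, the output lies in $[-|\lambda|,|\lambda|]$, and $I_\mu\le I_{\mu'}$ on $[0,|\lambda|]$ already gives $\preceq$ at the output.*

*Proof.* Both $A$ and $B$ are affine in each input, and $Af(B/A)$ is convex in $(A,B)$ when $f$ is convex. This proves the claim for $\le_{\rm cx}$.

By (4), $I_{\mathcal E}(a)=\mathbb E[B^2/(A+aB)]$. As a function of one input $m$, the integrand has the form

$$\frac{(b_0+b_1m)^2}{g_0+g_1m}=\text{affine}+\frac{(b_1g_0-b_0g_1)^2}{g_0^3}\cdot\frac{m^2}{1+(g_1/g_0)m}.$$

This proves the claim for $\preceq$. At a node, $|g_1|=g_0$ occurs only when the last coefficient is zero.

For a hyperedge and $|a|\le1$, the quantity $A+aB$ is the mean of $\psi_d$ under a product measure. It therefore lies in $[1-|\lambda|,1+|\lambda|]$. Hence $|g_1/g_0|\le|\lambda|$ and $|B/A|\le|\lambda|$. ∎

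### A.2. Second moments

**Lemma 2.** *If $t=\int u^2d\nu$, then $t/(1+t)\le q(\mathrm{Poi}(\nu))\le1-e^{-t}$.*

*Proof.* The law $\mathrm{Poi}(\nu)$ describes a Poisson process of intensity $(1+\sigma u)\nu(du)$. The sum $U$ of its points has $\mathbb E[\sigma U]=t$ and $\mathbb EU^2=t+t^2$. Cauchy–Schwarz gives the lower bound.

For the upper bound, observe that

$$1-q(\mu*\mu')=\mathbb E\frac{(1-m^2)(1-m'^2)}{1-m^2m'^2}\ge(1-q(\mu))(1-q(\mu')), \tag{5}$$

and average over the Poisson number of factors. ∎

This upper bound, and the comparison with erasures below, also appear in [13].

**Lemma 3.** *Let $k=d-1$, $q=q(\mu)$, $\lambda_+=\max(\lambda,0)$ and $t_d=q(\mathcal E_{\epsilon_d}(\mu,\dots,\mu))$. Then*

$$k\epsilon_d^2\,\frac q{1+\lambda_+q/3}\le t_d\le k\epsilon_d^2\Big(q+\frac{q^2}2+\frac{q^3}4\Big).$$

*Proof.* We have $t_d=\mathbb E[B^2/A]\ge\mathbb E[BS]^2/\mathbb E[AS^2]$. Here $\mathbb E[BS]=\epsilon_dkq$ and $\mathbb E[AS^2]=kq(1+\epsilon_d(k-1)q)$. Since $\epsilon_d(k-1)\le\lambda_+/3$, the lower bound follows.

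For the upper bound, note that $\mu\preceq(1-q)\delta_0+q\iota$. By Lemma 1 we may assume that $n\sim\mathrm{Bin}(k,q)$ inputs are uniform signs and the rest are zero. For either sign of $\lambda$, the variable $y=-\epsilon_dP$ is at most $(k-1)/(k+1)$. Hence

$$\frac1{1-y}\le1+y+\frac{k+1}2y^2.$$

We have $S^2=n+2P$, $\mathbb E[P^2\mid n]=\binom n2$ and $\mathbb E[P^3\mid n]=6\binom n3$. Therefore

$$\mathbb E[S^2P]=k(k-1)q^2,\qquad \mathbb E[S^2P^2]=k(k-1)q^2+\tfrac52k(k-1)(k-2)q^3.$$

Using $|\epsilon_d|\le2/(k(k+1))$, we obtain

$$t_d\le k\epsilon_d^2\Big(q+\frac{2(k-1)}{k^2}q^2+\frac{5(k-1)(k-2)}{k^2(k+1)}q^3\Big).$$

The coefficient of $q^2$ is at most $\frac12$. The coefficients of $q^2$ and $q^3$ sum to at most $\frac34$, because this is equivalent to $(k-4)(3k^2-13k+8)\ge0$, which holds for every integer $k\ge1$. As $q\le1$, the claim follows. ∎

### A.3. The fixed point $\mu_*$

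As $L$ grows, the laws $\Phi_L(\mu)$ are those of a martingale. By (5) and Lemmas 2 and 3, its increments beyond $L$ have total variance at most $2s_{>L}$, uniformly in $\mu$. So $\Phi_L\to\Phi$ uniformly, and $\Phi$ is weakly continuous and increasing for both orders. Lemma 2 holds for $\Phi(\mu)$ with the continuous function $t(\mu)=\sum_d\alpha_dt_d$.

The sequence $\Phi^r(\iota)$ decreases in convex order, so it converges to a fixed point $\mu_*$. For every $\mu$, we have $\Phi^r(\mu)\le_{\rm cx}\Phi^r(\iota)$.

Lemmas 2 and 3 give

$$-\log(1-q_*)\le t(\mu_*)\le s\big(q_*+q_*^2/2+q_*^3/4\big). \tag{6}$$

The left side is at least $q_*+q_*^2/2+q_*^3/3$. Thus $q_*=0$ if $s\le1$. If $s>1$, then $q_*^3/12\le\frac74(s-1)q_*$, which is the upper bound in Theorem 3.

The same lemmas give $q(\Phi\mu)\ge sq/(1+(s+\lambda_+/3)q)$. For $s>1$ and $\mu\ne\delta_0$, iteration yields

$$\liminf_rq(\Phi^r\mu)\ge\frac{s-1}{s+\lambda_+/3}. \tag{7}$$

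This proves the statements about $\mu_*$ in Theorem 3.

## Appendix B. Proof of Theorem 1

If $s\le1$, the theorem follows from $\Phi^r(\mu)\le_{\rm cx}\Phi^r(\iota)\to\delta_0$. Assume from now on that $s>1$.

### B.1. Assortative affinities

Write $\theta\mu$ for the law of $\theta m$ when $m\sim\mu$. The next lemma says that noise on the inputs is less harmful than the same noise on the output.

**Lemma 4.** *Let $0<\theta<1$. For a node, and for a hyperedge with $\lambda>0$,*

$$\theta\,\mathcal E_\epsilon(\mu_1,\dots,\mu_k)\preceq\mathcal E_\epsilon(\theta\mu_1,\dots,\theta\mu_k).$$

*For a node with $\mu_1,\mu_2\ne\delta_0$, the inequality between the functions $I$ is strict at every $a\in[0,1)$.*

*Proof.* The case $k=1$ is an equality. Let $k\ge2$, and note that $\epsilon\binom k2\le1$ in both cases. Fix $a$, put $b=a\theta\epsilon$, and condition on the magnitudes $|m_j|$. Averaging over the signs, define

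$$g(v)=\mathbb E\frac{S^2}{1+vP+bS}.$$

The left and right sides of the lemma correspond to $\theta^2\epsilon^2g(\epsilon)$ and $\theta^2\epsilon^2g(\theta^2\epsilon)$. We show that $g$ decreases on $[\theta^2\epsilon,\epsilon]$.

The denominator is affine in $v$. It is positive at $v=\theta^2\epsilon$, and at $v=\epsilon$ it can vanish only when $S=0$. It is therefore positive inside the interval, for both signs of $S$. There we have

$$-g'(v)=\mathbb E[P\,\phi(y)],\qquad y=\frac{|S|}{1+vP},\qquad \phi(y)=\frac{y^2}2\big[(1+by)^{-2}+(1-by)^{-2}\big].$$

The function $\phi$ is strictly increasing on the relevant range. With $Q=\sum_jm_j^2$ fixed, $P=(S^2-Q)/2$ is strictly increasing in $|S|$.

We claim that $y$ is also strictly increasing in $|S|$. Let $x>x'$ be two attained values of $|S|$. The difference of the corresponding values of $y$ has the sign of

$$(x-x')\big(1-v(Q+xx')/2\big).$$

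Let $z$ be the smallest nonzero magnitude, and let $R\le k-1$ be the sum of the other magnitudes. Then $x\le R+z$. Since $x'$ is not the maximum of $|S|$, we have $x'\le R-z$. Hence

$$Q+xx'\le z^2+(k-1)+R^2-z^2\le k(k-1).$$

As $v\binom k2<1$, the claim follows.

Finally, $\mathbb EP=0$, so Chebyshev's association inequality gives $\mathbb E[P\phi(y)]\ge0$. The inequality is strict if two magnitudes are nonzero, since $|S|$ is then not constant. ∎

Let $\Psi$ be density evolution with all rates halved, so that $\Phi(\mu)=\Psi(\mu)*\Psi(\mu)$. Apply Lemmas 1 and 4 repeatedly, average over the Poisson degrees, and let $L\to\infty$. This gives $\theta\Psi(\mu)\preceq\Psi(\theta\mu)$. The strict case of Lemma 4, applied to the two halves, then gives

$$I_{\theta\mu_*}(a)<I_{\Phi(\theta\mu_*)}(a),\qquad 0<\theta<1,\quad 0\le a<1. \tag{8}$$

Take $\mu\ne\delta_0$ and put $\mu_r=\Phi^r(\mu)$. Let $\theta_r$ be the largest $\theta\le1$ such that $I_{\theta\mu_*}\le I_{\mu_r}$ on $[0,\lambda]$. We have $\theta_0>0$, because $I_{\theta\mu_*}\le\theta^2/(1-\lambda^2)$ on this interval and $I_\mu\ge q(\mu)>0$.

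By Lemma 1 and (8),

$$I_{\mu_{r+1}}\ge I_{\Phi(\theta_r\mu_*)}\ge I_{\theta_r\mu_*}.$$

So $\theta_r$ increases to a limit $\theta$. Suppose that $\theta<1$. By (8), continuity, and compactness of $[0,\lambda]$, there is $\theta'>\theta$ such that $I_{\Phi(\theta_r\mu_*)}\ge I_{\theta'\mu_*}$ on $[0,\lambda]$ for all large $r$. Then $\theta_{r+1}\ge\theta'$, a contradiction.

Hence $\theta_r\to1$. Together with $\mu_r\preceq\Phi^r(\iota)$, this gives $I_{\mu_r}\to I_{\mu_*}$ on $[0,\lambda]$. Therefore $\mu_r\to\mu_*$.

### B.2. Disassortative affinities

We first bound the gain at a node.

**Lemma 5.** *Let $\nu$ be a finite symmetric measure on $[-\frac14,\frac14]$, and let $t=\int u^2d\nu$. For $n\sim\mathrm{Poi}(\nu)$,*

$$\mathbb E(1-n^2)^{3/2}\le(1+t)^{-4/3}.$$

*Proof.* The law $\mathrm{Poi}(\nu)$ is that of $n=\bigoplus_ju_j$, where $(u_j)$ is a Poisson process of intensity $\nu$ reweighted by

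$$Z=\tfrac12\Big[\prod_j(1+u_j)+\prod_j(1-u_j)\Big].$$

We have $Z\sqrt{1-n^2}=\prod_j\sqrt{1-u_j^2}$. Let $\tilde{\mathbb E}$ refer to the unweighted process of intensity $\tilde\nu=\sqrt{1-u^2}\,\nu$, and put $y=\tilde{\mathbb E}(1-n^2)$. Then

$$\mathbb E(1-n^2)^{3/2}=y\exp\Big(-\int\big(1-\sqrt{1-u^2}\big)d\nu\Big)\le ye^{-t/2}.$$

Put $U=\sum_ju_j$ and $t'=\tilde{\mathbb E}U^2=\int u^2d\tilde\nu\ge0.96\,t$. The Mecke formula and the symmetry of $n$ give

$$\tilde{\mathbb E}[Un]=\int u^2\,\tilde{\mathbb E}\frac{1-n^2}{1-u^2n^2}\,d\tilde\nu\ge t'y.$$

By Cauchy–Schwarz, $t'y^2\le1-y$. Since $(1/y-1)^3\ge0$, it follows that

$$y^{-3}\ge1+3(y^{-2}-y^{-1})\ge1+2.88\,t.$$

It remains to check that $(1+2.88t)e^{3t/2}\ge(1+t)^4$. Expanding the exponential to third order, the difference is at least

$$t\,(0.38-0.555t-0.1975t^2+0.62t^3).$$

This is nonnegative, because $t\le\frac34t^3+\frac49$ and $t^2\le t^3+\frac4{27}$. ∎

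Next we bound the loss at a hyperedge. Fix one input $m\in(-1,1)$. Let the other $\ell=d-2$ inputs be independent and symmetric, with second moments at most $q$. Denote their sum by $R$, the sum of their pairwise products by $P'$, and the sum of their squares by $Q'$. With $\eta=|\epsilon_d|$ and an independent uniform sign $\omega$, put

$$z=\eta(P'+Q'),\qquad y=\eta\big(P'+(m+\omega)R+\omega m\big).$$

Then $0\le z\le|\lambda|$ and $y\le|\lambda|$.

**Lemma 6.** *If $\lambda<0$ and (a) or (b) holds, then for every size present,*

$$\mathbb E\big[(1+z)^2(1-y)^{-3}\big]\le(1+0.3q)(1-m^2)^{-1/2}.$$

*Proof.* Assume (a). For $d=2$, the left side equals

$$\frac{1+3\lambda^2m^2}{(1-\lambda^2m^2)^3}\le(1-m^2/16)^{-6}\le(1-m^2)^{-1/2}.$$

Let $\ell\ge1$, so that $\eta\ell\le\frac1{12}$. For $y\le\frac14$ we have $(1-y)^{-3}\le1+3y+10y^2$. Indeed, the Taylor remainder divided by $y^2$ is increasing, and it equals $268/27$ at $y=\frac14$. We bound the three resulting terms.

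First, $\mathbb Ez\le\eta\ell q$, so

$$\mathbb E(1+z)^2\le1+\tfrac94\mathbb Ez\le1+\tfrac3{16}q.$$

Second, the terms of $y$ that are odd in $R$ or in $\omega$ do not contribute to $\mathbb E[y(1+z)^2]$. Also, $P'$ has mean zero given the magnitudes. Subtracting $(1+\eta Q')^2$ from $(1+z)^2$, we get

$$3\,\mathbb E[y(1+z)^2]=3\eta^2\,\mathbb E\big[P'^2(2+z+\eta Q')\big]\le\tfrac{15}2\eta^2\tbinom\ell2q.$$

Third, by orthogonality,

$$10\,\mathbb E[y^2(1+z)^2]\le16\,\mathbb Ey^2\le16\eta^2\big[\tbinom\ell2q+\ell q+(\ell+1)m^2\big].$$

The sum of the three terms is at most

$$1+\big(\tfrac3{16}+16\eta^2\ell^2\big)q+32\eta^2\ell^2m^2\le1+0.3q+\tfrac12m^2,$$

which proves the claim.

Under (b), replace 10 by a constant depending on $\lambda$ and use $z\le1$. The same three estimates give $1+O_\lambda\big((q+m^2)/d\big)$, which suffices for large $d$. ∎

We also choose $d_{\min}(\lambda)$ so that $|u|\le2/(d(1-|\lambda|))\le\frac14$ for all hyperedge messages. Lemma 5 then applies in both cases.

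Let $\varphi(m)=m\arcsin m+\sqrt{1-m^2}$, so that $\varphi''=(1-m^2)^{-1/2}$. For $\mu^-\le_{\rm cx}\mu^+$, define

$$\Delta(\mu^-,\mu^+)=\int\varphi\,d(\mu^+-\mu^-).$$

We bound the effect of one step on $\Delta$, first for $\Phi_L$. Let $\nu^\pm$ be the intensities generated by $\mu^\pm$, with second moments $t^-\le t^+$. Interpolate linearly between them to obtain $\nu_\tau$ and $t_\tau$. Since $\nu^\pm$ have equal mass,

$$\frac d{d\tau}\mathrm{Poi}(\nu_\tau)=\mathrm{Poi}(\nu_\tau)*(\nu^+-\nu^-).$$

In a hyperedge of size $d$, switch the $d-1$ inputs from $\mu^-$ to $\mu^+$ one at a time. Each switch contributes $\int G\,d(\mu^+-\mu^-)$ to the derivative of $\int\varphi\,d\,\mathrm{Poi}(\nu_\tau)$, where

$$G(m)=\mathbb E\Big[(A+nB)\,\varphi\Big(\frac{B+nA}{A+nB}\Big)\Big],\qquad n\sim\mathrm{Poi}(\nu_\tau).$$

Both $A$ and $B$ are affine in $m$, and $A\,\partial_mB-B\,\partial_mA=\epsilon_d(1+z)$. Hence

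$$G''(m)=\epsilon_d^2\,\mathbb E\frac{(1-n^2)^{3/2}(1+z)^2}{(A+nB)^2\sqrt{A^2-B^2}}.$$

Averaged over the sign of $n$, the factor $(A+nB)^{-2}$ is largest at $|n|=1$. By the AM–GM inequality, the averaged reciprocal of the whole denominator is then at most $\frac12[(A+B)^{-3}+(A-B)^{-3}]$. Since $A+\omega B=1-y$, Lemmas 5 and 6 give

$$G''\le\epsilon_d^2\,\big(1+0.3q(\mu^+)\big)(1+t_\tau)^{-4/3}\,\varphi''.$$

The convex order turns this into the same bound for $\int G\,d(\mu^+-\mu^-)$, with $\Delta$ in place of $\varphi''$. Direct integration gives

$$\int_0^1(1+t_\tau)^{-4/3}d\tau\le(1+t^-)^{-1}(1+t^+)^{-1/3}.$$

Summing over sizes and inputs and letting $L\to\infty$, we obtain

$$\Delta(\Phi\mu^-,\Phi\mu^+)\le\frac s{1+t(\mu^-)}\cdot\frac{1+0.3q(\mu^+)}{(1+t(\mu^+))^{1/3}}\cdot\Delta(\mu^-,\mu^+). \tag{9}$$

Apply (9) to $\mu^-=\Phi^r(\mu)$ and $\mu^+=\Phi^r(\iota)$. By Lemma 3 and (7), $\liminf_rt(\mu^-)\ge s-1$. The first factor in (9) is therefore at most $1+o(1)$.

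By (6), $1+t(\mu_*)\ge(1+q_*/3)^3$. The limit of the second factor is therefore at most $(1+0.3q_*)/(1+q_*/3)<1$. It follows that $\Delta\to0$.

Since $\varphi''\ge1$, a martingale coupling of $\mu^-$ and $\mu^+$ has mean squared distance $q(\mu^+)-q(\mu^-)\le2\Delta$. Thus $\Phi^r(\mu)\to\mu_*$, and Theorem 1 is proved. ∎

## Appendix C. From hypertrees to hypergraphs

### C.1. An upper bound for all estimators

**Proposition 1.** *For $f(x)=|x|$ and for $f(x)=x^2$,*

$$\limsup_N\mathbb Ef\big(\mathbb E[\sigma_1\sigma_2\mid H]\big)\le\Big(\int f\,d\mu_*\Big)^2.$$

*Proof.* We first remove the large hyperedges by a pinning argument, as in [19]. Split $H$ into $H_{\le L}$ and $H_{>L}$ according to size, and put $\bar p_e=\mathbb Ep_e$. The two parts are independent given $\sigma$. Bounding relative entropy by $\chi^2$, we find for large $N$ that

$$I(\sigma;H_{>L}\mid H_{\le L})\le I(\sigma;H_{>L})\le2\sum_{|e|>L}\bar p_e\,\epsilon_{|e|}^2\tbinom{|e|}2\le Ns_{>L}.$$

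Apply the chain rule to consecutive pairs of labels. By exchangeability, there is $k\le N/L$ such that, for all distinct $i,j>k$,

$$I(\sigma_i,\sigma_j;H_{>L}\mid H_{\le L},\sigma_1,\dots,\sigma_k)\le3Ls_{>L}=O(L^{-2}).$$

By Jensen's inequality, revealing information can only increase the expectation in the proposition. Reveal $\sigma_1,\dots,\sigma_k$. Pinsker's inequality now lets us discard $H_{>L}$ at a cost of $O(1/L)$. Then reveal further labels, so that a random fraction $1/L$ of them is known.

Fix $r$. In $H_{\le L}$, the depth-$r$ neighborhoods of $i$ and $j$ converge, with their labels, to two independent Poisson hypertrees. Call a node *interior* if it is at distance less than $r$ from $i$ or $j$. Reveal the labels of all other nodes.

The posterior of the remaining labels is proportional to

$$\prod_{e\in H_{\le L}}\psi_{|e|}(\sigma_e)\prod_{e\notin H_{\le L}}(1-p_e),$$

where both products run over sets of size at most $L$ that meet the interior. Put $\bar\sigma=N^{-1}\sum_v\sigma_v$. For each interior node $v$, whatever the interior labels are,

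$$\sum_{e\ni v}p_e=\sum_{d\le L}\alpha_d+O(|\bar\sigma|+1/N).$$

Each $p_e$ is $O(1/N)$, and so is the total over sets containing two interior nodes. The second product is therefore constant up to a factor $1+o(1)$, with high probability.

Thus the posterior mean of $\sigma_i\sigma_j$ converges in law to a product of two independent variables. Each has law $\tilde\Phi_L^r(\iota)$, where

$$\tilde\Phi_L(\mu)=\big((1-1/L)\delta_0+\iota/L\big)*\Phi_L(\mu).$$

As $L\to\infty$, this law tends to $\Phi^r(\iota)$ by Appendix A.3. Letting $r\to\infty$ finishes the proof. ∎

Every estimator satisfies

$$(\mathbb E\,\mathrm{ov})^2\le\mathbb E\,\mathrm{ov}^2\le\mathbb E\big|\mathbb E[\sigma_1\sigma_2\mid H]\big|+1/N.$$

This proves the upper bound in Theorem 2 and the impossibility statement in Theorem 3.

### C.2. The algorithm

If $s\le1$, output $\hat m=0$. For $s>1$, we use the following result.

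**Spectral recovery** ([9, Theorem 3], with weights $\epsilon_d$). *Let $n$ nodes form two communities of exactly equal size. For finitely many $d$, include each $d$-set independently with probability $\alpha_d'\psi_d(\sigma_e)/\binom n{d-1}$, where $\psi_d$ is as in (1) or Theorem 4. If $\sum_d\alpha_d'(d-1)\epsilon_d^2>1$, a polynomial-time algorithm has overlap at least a positive constant with high probability.*

As in [6], the initialization must not use the neighborhood on which MP is run. We arrange this by coloring the hyperedges.

Fix $L_0$ and $\rho>0$ such that the rates $\alpha_d'=(1-\rho)^{L_0+1}\alpha_d$, $d\le L_0$, satisfy the spectral condition. The constants $r$, $L\ge L_0$, $\Gamma$ and $M$ are chosen at the end, subject to $(\Gamma+1)/(M+1)\le\rho$.

Discard the hyperedges of size greater than $L$. Give each remaining one an independent uniform color in $\{0,\dots,M\}$. Conditionally on $\sigma$ and on the hyperedges of some colors, the unused sets are still independent. Each of them receives any given remaining color with probability $(1+O(1/N))p_e/(M+1)$.

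*Step 1: validation.* Fix $d\le L_0$ with $w_d>0$. For $x,x'\in[-1,1]^N$ with zero sum, put $a(x)=N^{-1}\sum_ix_i\sigma_i$ and

$$T(x,x')=\frac{M+1}{Ncw_d\epsilon_d}\sum_{\substack{|e|=d\\ \text{color }0}}\ \sum_{i\ne j\in e}x_ix'_j.$$

Summing (1) over the $d$-sets that contain $i$ and $j$ gives $(cw_d/N)(1+\epsilon_d\sigma_i\sigma_j+o(1))$. By Bernstein's inequality, with high probability,

$$T(x,x')=a(x)a(x')+o(1).$$

This holds simultaneously for any polynomial number of vectors computed without color 0.

*Step 2: weak estimates.* For each $\mathcal C\subseteq\{1,\dots,M\}$ with $|\mathcal C|\le\Gamma$, repeat the following $N$ times. Choose a random set of $n=2\lfloor(1-\rho)N/2\rfloor$ nodes. Keep its hyperedges of size at most $L_0$ whose colors lie outside $\mathcal C\cup\{0\}$. Thin them independently to the exact probabilities required above, and run the spectral algorithm within its polynomial time bound. Extend the output by zeros, subtract its mean, and divide by two.

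Since $\bar\sigma=O(N^{-1/2})$ in probability, each chosen set is exactly balanced with probability of order $N^{-1/2}$. Thus one of them is balanced with high probability, and the first balanced run succeeds with high probability.

Let $x^{\mathcal C}$ be the candidate that maximizes $T(x,x)$. With high probability, $|a(x^{\mathcal C})|\ge2\delta$ for all $\mathcal C$, where $\delta>0$ does not depend on $r$, $L$, $\Gamma$ or $M$. Randomly rounding $x^\emptyset$ already gives the algorithmic statement of Theorem 3.

*Step 3: calibration.* Put

$$\hat a_{\mathcal C}=\frac{T(x^{\mathcal C},x^\emptyset)}{\sqrt{T(x^\emptyset,x^\emptyset)}}.$$

With high probability, $\hat a_{\mathcal C}=\omega\,a(x^{\mathcal C})+o(1)$ for a sign $\omega$ common to all $\mathcal C$. Draw independent marks $\xi_v^{\mathcal C}\in\{\pm1\}$ with means $\delta x_v^{\mathcal C}/\hat a_{\mathcal C}$. If this is not possible, output zero.

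*Step 4: MP.* For each node $i$, explore its neighborhood to depth $r$ using the nonzero colors. Suppose that it is a hypertree with at most $\Gamma$ hyperedges, and let $\mathcal C$ be its set of colors. Start from the messages $\delta\xi_v^{\mathcal C}$ at depth $r$, apply (3) towards $i$, and output the marginal $\hat m_i$. Otherwise output $\hat m_i=0$.

### C.3. Proof of optimality

For each fixed sign $\omega$, define *ideal* marks using $\omega\,a(x^{\mathcal C})$ in place of $\hat a_{\mathcal C}$, with the same auxiliary randomness. The actual marks differ from one of these two ideal families at $o(N)$ nodes. Neighborhood sizes are uniformly integrable, so only $o(N)$ outputs differ. By symmetry, it suffices to analyze the ideal marks with $\omega=1$.

Fix a colored hypertree of depth at most $r$ with at most $\Gamma$ hyperedges and color set $\mathcal C$. Prescribe labels at all its nodes and marks at depth $r$. Condition on $\sigma$, on the hyperedges with colors outside $\mathcal C$, and on the ideal marks $\xi^{\mathcal C}$. These marks do not use any hyperedge with a color in $\mathcal C$.

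Put $\bar\alpha=\sum_{d\le L}\alpha_d/(M+1)$. An embedding of the hypertree is the neighborhood of its root exactly when three conditions hold.

1. Each interior node has the prescribed label and lies in no hyperedge of nonzero color outside $\mathcal C$. The fraction of nodes that qualify is $\frac12e^{-(M-|\mathcal C|)\bar\alpha}+o(1)$.

2. Each node at depth $r$ has the prescribed label $\sigma$ and mark $\xi$. Since $x^{\mathcal C}$ has zero sum, the fraction that qualify is $\frac14(1+\delta\sigma\xi)+o(1)$.

3. The hyperedges with colors in $\mathcal C$ that meet the interior are exactly the prescribed ones. Up to a factor $1+o(1)$, this has conditional probability $\prod_ep_e/(M+1)$ times $e^{-|\mathcal C|\bar\alpha}$ for each interior node.

The first two conditions concern distinct nodes, so the counts multiply. The expected fraction of nodes with this neighborhood therefore tends to its probability in a Poisson hypertree with rates $\alpha_dM/(M+1)$ and conditionally independent boundary marks of mean $\delta\sigma_v$. The same count for two disjoint copies gives convergence in probability.

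On this hypertree, (3) computes the exact posterior mean. Its law is the result of $r$ steps of density evolution, with these rates, started from $\delta\iota$.

We now choose the constants. By Theorem 1, choose $r$ so that $\Phi^r(\delta\iota)$ is close to $\mu_*$. Choose $L$ so that $\Phi_L^r(\delta\iota)$ is also close to $\mu_*$. Choose $\Gamma$ so that the hypertree with the full rates $\alpha_d$, $d\le L$, rarely has more than $\Gamma$ hyperedges. Finally, take $M$ large.

Up to an arbitrarily small error, with high probability,

$$\mathrm{ov}(\operatorname{sgn}\hat m)=\int|m|\,d\mu_*,\qquad \frac1N\sum_i\hat m_i^2=\Big|\frac1N\sum_i\hat m_i\sigma_i\Big|=q_*.$$

The first equality gives the overlap bound. The second shows that $\hat m_i\hat m_j$ estimates $\sigma_i\sigma_j$ with average squared error arbitrarily close to $1-q_*^2$. By Proposition 1, the posterior mean has error at least $1-q_*^2-o(1)$. The difference between these two errors is the mean squared distance between the two estimators. This proves Theorem 2. ∎

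## Appendix D. Proof of Theorem 4

Above the threshold, Steps 1 and 2 of Appendix C.2 apply, with $cw_d$ replaced by $\alpha_d(d-1)$ and with validation on a size for which $\epsilon_d>0$.

For the converse, we use the following fact. In a finite ferromagnetic Ising model with arbitrary external fields $h$,

$$0\le\mathrm{Cov}_h(\sigma_u,\sigma_v)\le\langle\sigma_u\sigma_v\rangle_{h=0}. \tag{10}$$

The lower bound is the FKG inequality. The upper bound is due to Ding, Song and Sun [18].

Consider a hyperedge with root label $\sigma_0$, and reveal its inputs one at a time. Each input acts as an external field, with infinite fields obtained as limits. Just before input $j$ is revealed, the law of $(\sigma_0,\sigma_j)$ is proportional to $\exp(J\sigma_0\sigma_j+h_0\sigma_0+h_j\sigma_j)$.

Adding the fields $-h_0$ and $-h_j$ and applying (10) gives $0\le\tanh J\le\epsilon_d$. Let $C$ be the current covariance of the two labels, and let $\bar m$ be the current mean of $\sigma_j$. Then

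$$0\le\frac C{1-\bar m^2}=\frac{\tanh(h_0+J)-\tanh(h_0-J)}2\le\epsilon_d.$$

An input of magnitude $z$ changes the posterior mean of $\sigma_0$ by an increment whose mean square is

$$\frac{z^2C^2}{1-z^2\bar m^2}\le\epsilon_d^2z^2.$$

The increments are orthogonal, so $t_d\le(d-1)\epsilon_d^2\,q(\mu)$. By Lemma 2, one step of density evolution sends $q$ to at most $1-e^{-sq}$, where $s=\sum_d\alpha_d(d-1)\epsilon_d^2$. If $s\le1$, the iterates tend to zero.

The local argument of Appendix C.1 uses only that the functions $\psi_d$ are positive, permutation-invariant, invariant under a global sign flip, and of mean one. No pinning is needed, because the sizes are bounded. Hence every estimator has vanishing expected overlap. ∎
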